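# No-harm without calibration: pairwise regression adjustment with log-concave links

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear regression adjustment in a randomized experiment can be less efficient than no adjustment, and the usual remedy is a further linear calibration. We show that a broad class of nonlinear models for pairwise comparisons needs no such step. The estimands include the Mann–Whitney parameter, win statistics and the average treatment effect on a bounded outcome. The models include the logistic and probit probabilistic index models, and the proportional odds and proportional hazards models when fitted by pairwise estimating equations.

The main result is a deterministic inequality: for every symmetric log-concave link and every data set, the pairwise fit cannot increase the sum of squares of the ranks. Its asymptotic consequences allow arbitrary misspecification, and assume a fixed number of covariates together with moment and no-separation conditions. Standardization does no harm near the null hypothesis at any allocation ratio, so its Pitman efficiency against the unadjusted test is at least one. With equal allocation, logistic standardization also does no harm whenever the limiting conditional win odds lie between $2-\sqrt3$ and $2+\sqrt3$. A companion estimator does no harm at every allocation ratio and effect size. With the logit link it secures at least half of the variance reduction of the best linear adjustment.

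## 1 Introduction

Lin (2013) proved that interacted least squares adjustment is asymptotically no less efficient than the difference in means, whether or not a linear model holds. It has been hard to say when nonlinear models share this property. Guo and Basse (2023) established asymptotic normality of nonlinear imputation estimators without a non-inferiority guarantee. Negi and Wooldridge (2020) proved a guarantee under correct specification and left the general question open. Cohen and Fogarty (2024) showed by simulation that logistic and Poisson adjustment can do harm, and restored the guarantee by regressing the outcomes linearly on the nonlinear predictions. Bannick et al. (2025) extended that repair to covariate-adaptive designs.

The same issue arises for estimands that compare a treated unit with a control unit, such as the Mann–Whitney parameter and the win statistics of Buyse (2010) and Pocock et al. (2012). The natural working models for such comparisons are nonlinear (Dodd and Pepe, 2003; Thas et al., 2012). They have been used for covariate adjustment by Vermeulen et al. (2015) and Scheidegger et al. (2026), and proportional odds working models are used similarly by Benkeser et al. (2021).

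The efficiency guarantees we know of for these estimands under misspecification come from linear adjustment or explicit variance minimization (Koch et al., 1998; Chen and Li, 2026; Zhang et al., 2026). Chen and Li note that probabilistic index regression with a non-identity link falls outside their linear theory. Li et al. (2023) estimate the relative efficiency of working-model adjustment from external data.

We prove that pairwise models with a log-concave link supply the guarantee themselves. No orthogonality is at work: the residuals are generally correlated with the fitted values, the fit does not minimize a variance, and calibration would change the estimator to first order. The guarantee comes instead from an inequality for triples of points on the line.

Theorem 1 is the resulting finite-sample statement. Theorem 2 applies it to standardization, either near the null or under equal allocation with a moderate effect. Theorem 3 removes both restrictions for a closely related estimator, and Theorem 4 compares the gain with that of linear adjustment. Proposition 2 shows that neither the condition on the link nor the effect-size condition of Theorem 2 can simply be dropped. The linearization arguments are standard; the new ingredient is the three-point inequality of Lemma A.1.

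## 2 Notation and review

### 2.1 Notation for completely randomized designs

There are $N$ units with fixed potential outcomes $y_i(0),y_i(1)$ and fixed covariates $x_i$, centered so that $\sum_i x_i=0$. A uniformly random set of $n_1$ units is treated, as recorded by indicators $Z_i$. Put $n_0=N-n_1$, $p=n_1/N$ and $q=1-p$. For vectors indexed by units, write $\langle u,v\rangle=N^{-1}\sum_i u_iv_i$ and $\|u\|^2=\langle u,u\rangle$. For an array $K=(K_{ij})$, write

$$
\bar K=\frac1{N^2}\sum_{i,j}K_{ij},\qquad U(K)=\frac1{n_1n_0}\sum_{i,j}Z_i(1-Z_j)K_{ij}.
$$

Let $c(y,y')\in[0,1]$ measure how far the outcome $y$ is preferred to $y'$, and set $c_{ij}=c\{y_i(1),y_j(0)\}$. The estimand is $\theta=\bar c$, and the unadjusted estimator is $\hat\theta_{unadj}=U(c)$.

The choice $c(y,y')=1(y>y')+\frac12 1(y=y')$ gives the Mann–Whitney parameter. For outcomes in $[0,1]$, the choice $c(y,y')=(1+y-y')/2$ makes $2\theta-1$ the sample average treatment effect. Outcomes may also be composite, and comparisons need not be transitive.

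Let $a_i=N^{-1}\sum_jc_{ij}$ and $b_i=N^{-1}\sum_jc_{ji}$, and define

$$
m_i=q(a_i-\theta)-p(b_i-\theta).
$$

### 2.2 Pairwise Oaxaca–Blinder estimators

A *link* is a distribution function $\Psi$, symmetric about zero, with a positive Lipschitz density $\psi$. We call it *log-concave* if $\psi$ is. Put $\phi=\Psi-\frac12$, $\bar\Psi=1-\Psi$ and $\Lambda(t)=\int_0^t\phi$.

The working model predicts $c_{ij}$ by $\Psi\{\gamma+\beta^{\mathsf T}(x_i-x_j)\}$. With $d_{ij}=(1,(x_i-x_j)^{\mathsf T})^{\mathsf T}$, the estimate $\hat\vartheta=(\hat\gamma,\hat\beta)$ minimizes $U(\ell)$ for the convex loss

$$
\ell_{ij}(\vartheta)=\Lambda(\vartheta^{\mathsf T}d_{ij})-(c_{ij}-\tfrac12)\,\vartheta^{\mathsf T}d_{ij}. \tag{1}
$$

For the logit link this is logistic regression on the treated–control pairs. Imputing every unobserved comparison gives the pairwise version of the generalized Oaxaca–Blinder estimator. By the estimating equation for $\gamma$, it equals the standardization estimator

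$$
\hat\theta_{std}=\frac1{N^2}\sum_{i,j}\Psi\{\hat\gamma+\hat\beta^{\mathsf T}(x_i-x_j)\}.
$$

Our second estimator leaves the treatment out of the link. Put $\kappa=2\max(p,q)$, and let $\tilde\beta$ minimize $U(\ell)$ for

$$
\ell_{ij}(\beta)=\kappa\Lambda\{\beta^{\mathsf T}(x_i-x_j)\}-(2c_{ij}-1)\,\beta^{\mathsf T}(qx_i-px_j). \tag{2}
$$

Define

$$
\hat\theta_{aug}=\hat\theta_{unadj}-\kappa\,U\big[\phi\{\tilde\beta^{\mathsf T}(x_i-x_j)\}\big].
$$

With equal allocation, (2) is (1) with $\gamma=0$. Otherwise, the exchange of $p$ and $q$ follows Lin's (2013) "tyranny of the minority" weighting.

**Assumption 1 (Non-degeneracy).** The ratio $n_1/N$ has a limit in $(0,1)$.

**Assumption 2 (Covariates).** The dimension of $x_i$ is fixed, $N^{-1}\sum_i|x_i|^4$ is bounded, and the smallest eigenvalue of $N^{-1}\sum_ix_ix_i^{\mathsf T}$ is bounded away from zero.

**Assumption 3 (No separation).** For the estimator in question, the population loss $\bar\ell$ has a minimizer that is bounded in $N$.

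Dots denote population minimizers. None of the assumptions says that the working model is correct.

**Proposition 1.** *Under Assumptions 1–3, for any link, each of the three estimators satisfies*

$$
\hat\theta-\theta=\frac1{Npq}\sum_i(Z_i-p)(m_i-g_i)+O_p(N^{-1})
$$

*for a bounded, nonrandom, centered vector $g$, which is zero for $\hat\theta_{unadj}$. Put $\sigma^2=\|m-g\|^2/(pq)$. Along any subsequence on which $\sigma^2$ converges, $N^{1/2}(\hat\theta-\theta)$ converges to the centered Gaussian law with the limiting variance.*

We write $\sigma^2_{unadj}$, $\sigma^2_{std}$ and $\sigma^2_{aug}$ for the three variances.

## 3 Non-inferiority without calibration

Least squares does no harm because its residual sum of squares never exceeds the total sum of squares. Pairwise fits obey the same inequality.

**Theorem 1.** *Let $\Psi$ be a log-concave link. Let $w$ be any antisymmetric $N\times N$ array with $|w_{ij}|\le\frac12$, and let $\eta\in\mathbb R^N$. Define*

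$$
r_i=\frac1N\sum_jw_{ij},\qquad f_i=\frac1N\sum_j\phi(\eta_i-\eta_j).
$$

*There is a $\lambda\in(0,\psi(0)]$ such that*

$$
\|r\|^2-\|r-f\|^2\ \ge\ 2\lambda\langle r-f,\eta\rangle, \tag{3}
$$

*with strict inequality unless $\eta$ is constant. For the logit link, (3) remains true with $\frac12\|f\|^2$ added to its right side. In particular, $\|r-f\|\le\|r\|$ whenever $\langle r-f,\eta\rangle\ge0$.*

For Mann–Whitney comparisons $r$ is the vector of centered, scaled midranks, and $f$ is its prediction. An unpenalized pairwise fit has $\langle r-f,\eta\rangle=0$. Because an inequality is enough, penalized and flexible fits are covered too.

**Corollary 1.** *Let $\Psi$ be log-concave and $c(y,y')+c(y',y)=1$. Put $w_{ij}=c(Y_i,Y_j)-\frac12$ for the observed outcomes $Y_i$. Suppose that $\eta$, computed without the treatment labels, minimizes*

$$
\frac1{N^2}\sum_{i,j}\{\Lambda(\eta_i-\eta_j)-w_{ij}(\eta_i-\eta_j)\}+\mathrm{pen}(\eta)
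$$

*over a set closed under multiplication by $t\in[0,1]$, where $\mathrm{pen}(t\eta)\le\mathrm{pen}(\eta)$ for such $t$. Under Fisher's sharp null, for every $N$ and $n_1$, the statistic $U\{w_{ij}-\phi(\eta_i-\eta_j)\}$ has mean zero and randomization variance at most that of $U(w)$.*

The corollary places no limit on the number of covariates. It applies to lasso and ridge fits, and to any score whose scale is refitted by the pairwise loss. It concerns the null variance only. The next two theorems also treat alternatives, in fixed dimension.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\Psi$ is log-concave. Then $\sigma^2_{std}\le\sigma^2_{unadj}+o(1)$ in each of the following cases.*

*(i) Near the null, at any allocation ratio: $\|a+b-1\|\to0$.*

*(ii) Under equal allocation: $p\to\frac12$, and $\psi(\cdot+\dot\gamma)+\psi(\cdot-\dot\gamma)$ is log-concave for all large $N$. For the logit link this log-concavity holds exactly when $|\dot\gamma|\le\log(2+\sqrt3)$. For the probit link it holds exactly when $|\dot\gamma|\le1$.*

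If $c(y,y')+c(y',y)=1$, case (i) includes the sharp null and every sequence of alternatives that affects a vanishing fraction of the units. For Mann–Whitney comparisons it also includes vanishing location shifts, provided the outcomes have a continuous limiting distribution.

Both estimators are centered at the same $\theta$. When the variances have positive limits, their ratio is therefore the Pitman efficiency of the associated tests. By case (i) this efficiency is at least one under any misspecification. The bound is sharp, since it is attained when $\dot\beta=0$.

Case (ii) is a condition on a coefficient that the fit estimates. For the logit link, it lets a treated unit beat a control with the same covariates with any fitted probability between about $0.21$ and $0.79$. No further restriction is placed on the outcomes, so binary outcomes may be arbitrarily rare.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $\Psi$ is log-concave. At every allocation ratio and for every array of potential outcomes,*

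$$
\sigma^2_{aug}\le\sigma^2_{unadj}.
$$

*Equality holds if and only if $m$ is uncorrelated with every covariate.*

## 4 Further insight into pairwise adjustment

Consider a transformation model $T(y)=\gamma z+\beta^{\mathsf T}x+\epsilon$, with $T$ increasing and unknown. It implies our working model with $\Psi$ the distribution function of $\epsilon-\epsilon'$, the difference of two independent errors. Minimizing (1) then solves unweighted pairwise equations of the kind introduced by Cheng et al. (1995).

Convolution preserves log-concavity (Prékopa, 1973). Logistic errors (proportional odds), Gaussian errors and extreme-value errors (proportional hazards) therefore all yield log-concave links. Extreme-value errors yield the logit link itself.

A guarantee of no harm would be of little use if the gain could be negligible whenever the model is wrong. For the logit link this cannot happen. Subtracting the best fixed linear function of the covariate imbalance from $\hat\theta_{unadj}$ gives the variance

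$$
\sigma^2_{lin}=\|m-\Pi m\|^2/(pq),
$$

where $\Pi$ is the orthogonal projection onto the covariates. For average treatment effects this is, up to scale, the variance of Lin's estimator.

**Theorem 4.** *For the logit link, under Assumptions 1–3,*

$$
\sigma^2_{unadj}-\sigma^2_{aug}\ \ge\ \tfrac12\,(\sigma^2_{unadj}-\sigma^2_{lin}).
$$

*In case (i) of Theorem 2, the same inequality holds for $\sigma^2_{std}$ up to $o(1)$.*

No bound holds in the opposite direction, as Section 6 shows.

## 5 Non-inferiority under superpopulation models

Suppose now that the units are independent draws from one distribution, and that the target is $\theta_\infty=E[c\{y_1(1),y_2(0)\}]$.

**Corollary 2.** *Suppose that Assumption 1 holds, the covariates have finite fourth moments and a nonsingular covariance matrix, and the limiting loss has a minimizer. For each of the three estimators, $N^{1/2}(\hat\theta-\theta_\infty)$ is asymptotically Gaussian with mean zero and variance $\omega^2+\lim\sigma^2$, where $\omega^2$ is common to all three. The comparisons in Theorems 2–4 hold for these variances when their hypotheses are imposed on the limiting distribution.*

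## 6 Illustrating the guarantee and its limits

Take $388$ units with a binary outcome unaffected by treatment. There are $369$ non-events at $x=-1$, $10$ events at $x=0$ and $9$ non-events at $x=1$, before centering. Every model below is fitted to all units without the treatment labels. The randomization variance of the difference in mean residuals is then exactly proportional to the residual sum of squares.

Ordinary logistic regression has fitted probabilities $1/82$, $1/10$ and $1/2$. The pairwise logistic fit solves $3780\,\phi(\beta)+6642\,\phi(2\beta)=1800$, so that $\beta\approx0.445$.

| Adjustment | Variance relative to no adjustment |
|---|---|
| Ordinary logistic regression | 1.068 |
| The same, followed by linear calibration | 0.974 |
| Linear regression | 0.799 |
| Pairwise logistic regression | 0.784 |

The advantage over linear adjustment can be arbitrarily large in relative terms. Take $p=\frac12$ and Mann–Whitney comparisons, and let $y(0)=y(1)$ equal $x$ plus an independent standard Gumbel error. Let $x=\pm1$ with probability $(1-\varepsilon)/2$ each, and $x=\pm1/\varepsilon$ with probability $\varepsilon/2$ each.

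The logit model is correct here, so it reduces $\|m\|^2$ by $\|f\|^2$, which tends to $\phi(2)^2/4>0$ as $\varepsilon\to0$. Linear adjustment reduces it by at most $(E|x|/2)^2/Ex^2\le\varepsilon$.

Harm is possible outside our hypotheses. For $\gamma\in\mathbb R$, write $\phi_\gamma(t)=\{\phi(t+\gamma)+\phi(t-\gamma)\}/2$.

**Proposition 2.** *Let $\Psi$ be any link. Suppose that for some $\gamma\in\mathbb R$, $d>0$ and $u\in\{-\frac14,\frac14\}$,*

$$
\phi_\gamma(d)^2+2\{u-\phi_\gamma(d)\}\{\phi_\gamma(d)-d\,\psi(\gamma)\}<0. \tag{4}
$$

*Then some distribution with binary outcomes and one bounded covariate has $\dot\gamma=\gamma$ and $\sigma^2_{std}>\sigma^2_{unadj}$ under equal allocation.*

For the logit link with $\gamma=d=3$ and $u=-\frac14$, the left side of (4) is about $-0.051$. Some bound on the effect is thus needed in Theorem 2(ii).

With $\gamma=0$ and $u=\frac14$, (4) holds whenever $\phi(d)=\frac18$ and $d\,\psi(0)>\frac3{16}$. This happens for a mixture of two centered Gaussians that puts weight $\frac15$ on a sufficiently narrow component. Log-concavity therefore cannot be weakened to unimodality.

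## 7 Discussion

Linear calibration makes a wide range of predictions safe, and it can still be applied to the fitted ranks. For pairwise models with log-concave links it is not needed for safety, under the conditions of Theorems 2 and 3. This rests on the estimating equations as well as on the model. Our results do not cover the Cox partial likelihood or the proportional odds maximum likelihood estimator. Apart from Corollary 1, they also do not cover fits that include within-arm pairs.

Two constants remain undetermined. For logistic standardization under equal allocation, the largest safe bound on $|\dot\gamma|$ lies between $\log(2+\sqrt3)$ and $3$. We also make no claim that the fraction $\frac12$ in Theorem 4 is optimal.

## References

Bagnoli, M. and Bergstrom, T. (2005). Log-concave probability and its applications. *Economic Theory* 26, 445–469.

Bannick, M. S., Shao, J., Liu, J., Du, Y., Yi, Y. and Ye, T. (2025). A general form of covariate adjustment in clinical trials under covariate-adaptive randomization. *Biometrika* 112. arXiv:2306.10213.

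Benkeser, D., Díaz, I., Luedtke, A., Segal, J., Scharfstein, D. and Rosenblum, M. (2021). Improving precision and power in randomized trials for COVID-19 treatments using covariate adjustment, for binary, ordinal, and time-to-event outcomes. *Biometrics* 77, 1467–1481.

Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. *Statistics in Medicine* 29, 3245–3257.

Chen, X. and Li, F. (2026). Design-based theory for covariate adjustment in generalized pairwise comparisons. arXiv:2602.18383.

Cheng, S. C., Wei, L. J. and Ying, Z. (1995). Analysis of transformation models with censored data. *Biometrika* 82, 835–845.

Cohen, P. L. and Fogarty, C. B. (2024). No-harm calibration for generalized Oaxaca–Blinder estimators. *Biometrika* 111, 331–338. arXiv:2012.09246.

Dodd, L. E. and Pepe, M. S. (2003). Semiparametric regression for the area under the receiver operating characteristic curve. *JASA* 98, 409–417.

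Guo, K. and Basse, G. (2023). The generalized Oaxaca–Blinder estimator. *JASA* 118, 524–536.

Koch, G. G., Tangen, C. M., Jung, J.-W. and Amara, I. A. (1998). Issues for covariance analysis of dichotomous and ordered categorical data from randomized clinical trials and non-parametric strategies for addressing them. *Statistics in Medicine* 17, 1863–1892.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *JASA* 112, 1759–1769.

Li, X., Li, S. and Luedtke, A. (2023). Estimating the efficiency gain of covariate-adjusted analyses in future clinical trials using external data. *JRSS B* 85. arXiv:2104.14752.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Annals of Applied Statistics* 7, 295–318.

Negi, A. and Wooldridge, J. M. (2020). Robust and efficient estimation of potential outcome means under random assignment. arXiv:2010.01800.

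Pocock, S. J., Ariti, C. A., Collier, T. J. and Wang, D. (2012). The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. *European Heart Journal* 33, 176–182.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 335–343.

Scheidegger, C., Wandel, S. and Mütze, T. (2026). Covariate adjustment for the win odds: application to cardiovascular outcomes trials.

Thas, O., De Neve, J., Clement, L. and Ottoy, J.-P. (2012). Probabilistic index models. *JRSS B* 74, 623–671.

Vermeulen, K., Thas, O. and Vansteelandt, S. (2015). Increasing the power of the Mann–Whitney test in randomized experiments through flexible covariate adjustment. *Statistics in Medicine* 34, 1012–1030.

Zhang, B., Thomas, L. E., Wu, Y., Du, Y. and Wang, T. (2026). Covariate adjustment for time-restricted marginal win statistics in randomized trials: assumption-lean inference and guaranteed efficiency gain. arXiv:2611.04302.

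# Appendix

## A Helpful technical results

For real numbers $t_0$ and $t_1\le t_2\le t_3$, put $\xi=t_2-t_1$ and $\zeta=t_3-t_2$, and define

$$
V=\phi(\xi)\phi(\xi+\zeta)-\phi(\xi)\phi(\zeta)+\phi(\zeta)\phi(\xi+\zeta),
$$

$$
\begin{aligned}
Q={}&\bar\Psi(\xi)\{\xi\,\psi(t_3-t_0)-\phi(\xi+\zeta)+\phi(\zeta)\}\\
&+\bar\Psi(\zeta)\{\zeta\,\psi(t_1-t_0)-\phi(\xi+\zeta)+\phi(\xi)\}\\
&+\bar\Psi(\xi+\zeta)\{(\xi+\zeta)\,\psi(t_2-t_0)-\phi(\xi)-\phi(\zeta)\}.
\end{aligned}
$$

Reflecting the four points exchanges $\xi$ and $\zeta$ and leaves $V$ and $Q$ unchanged. In the next two proofs we may therefore assume $t_0\le t_2$. Since $\psi$ is even and unimodal, this gives $\psi(t_3-t_0)\le\psi(\zeta)$.

**Lemma A.1 (Three-point inequality).** *For a log-concave link, $Q\le V$, with strict inequality unless $\xi=\zeta=0$.*

*Proof.* Rescale the line so that $k=2\psi$ has $k(0)=1$. On $[0,\infty)$ put $S=2\bar\Psi$, so that $S(0)=1$ and $S'=-k$.

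A log-concave density has a nondecreasing hazard (Bagnoli and Bergstrom, 2005). Hence $H=k/S$ is nondecreasing with $H(0)=1$, and

$$
S\le k\le1,\qquad S(t)\le e^{-t},\qquad S(\xi+\zeta)\le S(\xi)S(\zeta). \tag{5}
$$

Write $S_1=S(\xi)$, $S_2=S(\zeta)$ and $S_3=S(\xi+\zeta)$. Substituting $\phi=(1-S)/2$ gives

$$
\begin{aligned}
4(V-Q)={}&1+S_1S_2-S_3(S_1+S_2)\\
&-\xi S_1k(t_3-t_0)-\zeta S_2k(t_1-t_0)-(\xi+\zeta)S_3k(t_2-t_0).
\end{aligned}
$$

Bound $k(t_3-t_0)$ by $k(\zeta)$, the other two values of $k$ by one, and $S_3$ by $S_1S_2$. Then

$$
\begin{aligned}
\frac{4(V-Q)}{S_1S_2}&\ge\frac1{S_1S_2}+1-S_1-S_2-\xi-\zeta-\frac{\xi k(\zeta)}{S_2}-\frac{\zeta}{S_1}\\
&=\Big(\frac1{S_1}-1-\xi\Big)\Big(\frac1{S_2}-1-\zeta\Big)+D(\xi)+D(\zeta)-\rho\,\xi,
\end{aligned}
$$

where

$$
D(t)=\frac1{S(t)}-S(t)-2t,\qquad \rho=\zeta-\frac{1-k(\zeta)}{S_2}.
$$

By (5), both factors in the product are nonnegative, and $D(t)\ge2\sinh t-2t>0$ for $t>0$. This proves the lemma when $\rho\le0$.

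Suppose now that $\rho>0$, so that $\zeta>0$. It suffices to prove

$$
D(\xi)\ge\rho\,(\xi-\zeta)_+\qquad\text{and}\qquad D(\zeta)>\rho\,\zeta. \tag{6}
$$

For the first inequality, note that $\rho=H(\zeta)-(1/S_2-\zeta)\le H(\zeta)-1$. For $t\ge\zeta$,

$$
D'(t)=H(t)\{1/S(t)+S(t)\}-2\ge2\{H(\zeta)-1\}\ge\rho.
$$

Together with $D\ge0$, this gives the first inequality in (6).

For the second, $S_2\{D(\zeta)-\rho\zeta\}=M(\zeta)$, where

$$
M(t)=1-S(t)^2-(2t+t^2)S(t)+t\{1-k(t)\}.
$$

The function $M$ is locally Lipschitz and $M(0)=0$. Since $-\log k$ is convex and vanishes at zero, $-tk'\ge-k\log k\ge k(1-k)$ almost everywhere. Using this and then $S\le k$, for almost every $t>0$,

$$
\begin{aligned}
M'&=-2S(1+t-k)+k(2t+t^2)+1-k-tk'\\
&\ge-2k(1+t-k)+k(2t+t^2)+1-k^2\\
&=(1-k)^2+kt^2>0.
\end{aligned}
$$

Thus $M(\zeta)>0$, which completes (6). ∎

**Lemma A.2.** *For the logit link, $Q\le V/2$.*

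*Proof.* Put $u=\tanh(\xi/2)$ and $v=\tanh(\zeta/2)$. Then $2\phi(\xi)=u$, $2\phi(\zeta)=v$ and $2\phi(\xi+\zeta)=(u+v)/(1+uv)$. Hence

$$
4(1+uv)V=u^2+v^2+uv-u^2v^2 .
$$

Bound $\psi(t_3-t_0)$ by $\psi(\zeta)=(1-v^2)/4$, and the other two values of $\psi$ by $\frac14$. This gives

$$
\begin{aligned}
4Q\le{}&(1-u)(1-v^2)\Big\{\frac\xi2-u+\frac{u^2v}{1+uv}\Big\}
+(1-v)\Big\{\frac\zeta2-v+\frac{uv(u+v)}{1+uv}\Big\}\\
&+\frac{(1-u)(1-v)}{1+uv}\Big\{\frac\xi2-u+\frac\zeta2-v\Big\}.
\end{aligned}
$$

We have $\operatorname{artanh}u-u\le u^2/\{8(1-u)\}$. Indeed, both sides vanish at zero, and the comparison of their derivatives reduces to $7u(1-u)\le2$. Apply this bound to $\xi/2-u$ and to $\zeta/2-v$.

Since $(1-v^2)(1+uv)+1-v\le2$ and $(1+uv)+1-u\le2$, we obtain

$$
4(1+uv)Q\le\tfrac14(u^2+v^2)+uv\{u(1-u)+(1-v)(u+v)\}.
$$

Therefore, using $uv\le1$ in the second line,

$$
\begin{aligned}
4(1+uv)(V/2-Q)&\ge\tfrac14(u-v)^2+uv\{(1-u)^2+\tfrac12uv+v^2-v\}\\
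&\ge uv\{(1-u)^2+\tfrac14u^2+\tfrac54v^2-v\}.
\end{aligned}
$$

The last expression is nonnegative, because $(1-u)^2+\frac14u^2\ge\frac15$ and $\frac54v^2-v\ge-\frac15$. ∎

The last lemma is a finite-population Hoeffding decomposition. For an array $K$ with row means $K_{i\cdot}$ and column means $K_{\cdot i}$, put

$$
P(K)_i=q(K_{i\cdot}-\bar K)-p(K_{\cdot i}-\bar K).
$$

In this notation $m=P(c)$.

**Lemma A.3.** *Under Assumption 1, if $N^{-2}\sum_{i,j}K_{ij}^2$ and $N^{-1}\sum_iK_{ii}^2$ are bounded, then*

$$
U(K)-\bar K=\frac1{Npq}\sum_i(Z_i-p)P(K)_i+O_p(N^{-1}).
$$

*The leading term has mean zero and variance $\|P(K)\|^2/\{(N-1)pq\}$.*

*Proof.* Let $K^\circ_{ij}=K_{ij}-K_{i\cdot}-K_{\cdot j}+\bar K$, whose rows and columns sum to zero. Direct expansion gives the stated leading term and the remainder $-(n_1n_0)^{-1}\sum_{i,j}Z_iZ_jK^\circ_{ij}$. The variance of the leading term is the usual formula for sampling without replacement.

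The moment $E(Z_iZ_jZ_kZ_l)$ depends only on which indices coincide. It is therefore a linear combination, with coefficients bounded by an absolute constant, of the indicators that the indices are constant on each block of a partition of the four positions.

In the second moment of $\sum Z_iZ_jK^\circ_{ij}$, any partition with a singleton block contributes zero, because of the vanishing row and column sums. The other four partitions contribute at most a constant times $(\operatorname{tr}K^\circ)^2+\sum_{i,j}(K^\circ_{ij})^2$. This is $O(N^2)$, since $\operatorname{tr}K^\circ=\operatorname{tr}K-N\bar K$ and $\sum(K^\circ_{ij})^2\le\sum K_{ij}^2$. ∎

## B Main proofs

### Proof of Theorem 1

Let $E$ denote the average over independent uniform indices $i,j,l$. The function $F(t)=E\,\phi(t-\eta_l)$ has a continuous, positive derivative that vanishes at infinity. Let $t_0$ maximize this derivative, and put

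$$
\lambda=F'(t_0)=E\,\psi(\eta_l-t_0)\in(0,\psi(0)].
$$

Since $f_i=F(\eta_i)$, the quantity $h_i=\lambda\eta_i-f_i$ is a nondecreasing function of $\eta_i$. Also,

$$
\|r\|^2-\|r-f\|^2=\|f\|^2-2\langle r-f,h\rangle+2\lambda\langle r-f,\eta\rangle. \tag{7}
$$

Write $\Delta_{ij}=\eta_i-\eta_j$. Antisymmetry, the bound $|w_{ij}|\le\frac12$ and the monotonicity of $h$ give

$$
\begin{aligned}
2\langle r-f,h\rangle&=E\big[\{w_{ij}-\phi(\Delta_{ij})\}(h_i-h_j)\big]\\
&\le E\big[\bar\Psi(|\Delta_{ij}|)\,\{\lambda|\Delta_{ij}|-|f_i-f_j|\}\big]\\
&=E\big[\bar\Psi(|\Delta_{ij}|)\,\{|\Delta_{ij}|\,\psi(\eta_l-t_0)-|\phi(\Delta_{il})-\phi(\Delta_{jl})|\}\big].
\end{aligned}
$$

The last step uses the fact that $\phi(\Delta_{il})-\phi(\Delta_{jl})$ has the same sign for every $l$.

Let $t_1\le t_2\le t_3$ be the ordered values of $\eta_i,\eta_j,\eta_l$. Symmetrizing over the three indices turns the last expectation into $E(Q)/3$. In the same way,

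$$
\|f\|^2=E\{\phi(\Delta_{ij})\phi(\Delta_{il})\}=E(V)/3 .
$$

By Lemma A.1, $2\langle r-f,h\rangle\le\|f\|^2$, strictly unless $\eta$ is constant. For the logit link, Lemma A.2 improves the bound to $\frac12\|f\|^2$. Substitution in (7) proves the theorem. ∎

### Proof of Corollary 1

Under the sharp null, $w$ and $\eta$ do not depend on $Z$. Shrinking $\eta$ to $t\eta$ does not increase the penalty, so it cannot decrease the unpenalized loss. The derivative of that loss in $t$ at $t=1$ is $2\langle f-r,\eta\rangle$, which must therefore be nonpositive. Theorem 1 gives $\|r-f\|\le\|r\|$.

For antisymmetric $K$, the within-arm terms cancel, so $U(K)=(Npq)^{-1}\sum_iZ_iK_{i\cdot}$ exactly. Both statistics thus have mean zero. Their variances are $\|r-f\|^2$ and $\|r\|^2$, each divided by $(N-1)pq$. ∎

### Proof of Proposition 1

Both losses have the form $\ell_{ij}(\vartheta)=\kappa_0\Lambda(\vartheta^{\mathsf T}d_{ij})-\vartheta^{\mathsf T}e_{ij}$, with $|e_{ij}|\le C(1+|x_i|+|x_j|)$. For (1), $\kappa_0=1$. For (2), $\kappa_0=\kappa$ and $d_{ij}$ is read as $x_i-x_j$.

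The population gradient vanishes at $\dot\vartheta$. By Lemma A.3, the sample gradient there is $O_p(N^{-1/2})$.

By Assumption 2, the average of $d_{ij}d_{ij}^{\mathsf T}$ has eigenvalues bounded away from zero. The fourth-moment bound preserves this after truncation to $|d_{ij}|\le C'$, for a large fixed $C'$. Lemma A.3 transfers the truncated bound to the treated–control pairs.

The density $\psi$ is bounded below on compact sets. With probability tending to one, the sample Hessian is therefore bounded below by a fixed positive multiple of the identity on the unit ball about $\dot\vartheta$. By convexity, the sample minimizer exists on that event for a small enough gradient, and $\hat\vartheta-\dot\vartheta=O_p(N^{-1/2})$.

Let $\Phi_{ij}(\vartheta)=\phi(\vartheta^{\mathsf T}d_{ij})$ and $R(\vartheta)=U\{\Phi(\vartheta)\}-\bar\Phi(\vartheta)$. Both adjusted estimators equal $U(c)-\kappa_0R(\hat\vartheta)$. For (1) this follows from the estimating equation for $\gamma$, and for (2) from $\bar\Phi=0$.

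Lemma A.3 gives $\nabla R(\dot\vartheta)=O_p(N^{-1/2})$. Since $\psi$ is Lipschitz, Assumptions 1 and 2 bound the Lipschitz constant of $\nabla R$. Hence $R(\hat\vartheta)-R(\dot\vartheta)=O_p(N^{-1})$.

Applying Lemma A.3 to $c-\kappa_0\Phi(\dot\vartheta)$ gives the expansion, with

$$
g=\kappa_0P\{\Phi(\dot\vartheta)\}. \tag{8}
$$

For the unadjusted estimator, apply Lemma A.3 to $c$.

The finite-population central limit theorem (Li and Ding, 2017, Theorem 1) states that a standardized sum $\sum_iZ_iv_i$ of centered scores is asymptotically Gaussian if $\max_iv_i^2/\{\min(n_0,n_1)\|v\|^2\}\to0$. This holds for $v=m-g$ when the limiting variance is positive, because the scores are bounded. When the limiting variance is zero, Chebyshev's inequality applies. ∎

### Proof of Theorem 2

Put $\eta_i=\dot\beta^{\mathsf T}x_i$. Let $A_i$ and $B_i$ be the row and column means of $\phi(\dot\gamma+\eta_i-\eta_j)$, and let $\bar A$ be their common average. Define $r=(a-b)/2$ and $f=(A-B)/2$.

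The vector $r$ consists of the row means of the antisymmetric array $w_{ij}=(c_{ij}-c_{ji})/2$, whose entries lie in $[-\frac12,\frac12]$. Since $\phi$ is odd,

$$
f_i=\frac1N\sum_j\phi_{\dot\gamma}(\eta_i-\eta_j).
$$

The population estimating equations are

$$
\bar A=\theta-\tfrac12,\qquad \langle r-f,x\rangle=0. \tag{9}
$$

By (8) and the definition of $m$,

$$
m=r+\tfrac12(q-p)(a+b-2\theta),\qquad g=f+\tfrac12(q-p)(A+B-2\bar A). \tag{10}
$$

*Case (ii).* The function $\frac12+\phi_{\dot\gamma}$ is a log-concave link by hypothesis. Theorem 1 and (9) give $\|r-f\|\le\|r\|$. Since $q-p\to0$, (10) gives $\|m-g\|^2\le\|m\|^2+o(1)$.

It remains to check the two ranges. For the logit link, put $C=\cosh t$ and $G=\cosh\gamma$. Then

$$
\phi_\gamma'(t)=\frac{1+GC}{2(C+G)^2},\qquad
(\log\phi_\gamma')''=\frac{G(G+C)}{(1+GC)^2}-\frac{2(1+GC)}{(G+C)^2}.
$$

We have $G+C\le1+GC$, with equality at $t=0$. The second derivative is therefore nonpositive everywhere exactly when $G\le2$, that is, when $|\gamma|\le\log(2+\sqrt3)$. For the probit link, $(\log\phi'_\gamma)''=-1+\gamma^2\operatorname{sech}^2(\gamma t)$, which gives $|\gamma|\le1$.

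*Case (i).* Averaging $a+b-1$ shows that $\theta\to\frac12$. The function $\gamma\mapsto N^{-2}\sum_{i,j}\phi(\gamma+\eta_i-\eta_j)$ vanishes at zero. Its derivative is bounded below on bounded sets, because $\|\eta\|$ is bounded and $\psi$ is positive. The first equation in (9) thus gives $\dot\gamma\to0$.

Put $f^\circ_i=N^{-1}\sum_j\phi(\eta_i-\eta_j)$. Uniformly in $i$, both $A_i+B_i$ and $f_i-f_i^\circ$ are $O(|\dot\gamma|)$. By (9) and (10),

$$
\|m-r\|\to0,\qquad\|g-f^\circ\|\to0,\qquad\langle r-f^\circ,x\rangle\to0. \tag{11}
$$

Apply (3) to $r$ and $f^\circ$. Since $\lambda\le\psi(0)$ and $\dot\beta$ is bounded, its right side is $o(1)$. Hence $\|m-g\|^2\le\|m\|^2+o(1)$. ∎

### Proof of Theorem 3

Put $\eta_i=\dot\beta^{\mathsf T}x_i$ and $f_i=N^{-1}\sum_j\phi(\eta_i-\eta_j)$. By (8), $g=\kappa f$. The population estimating equation for (2) is

$$
\langle m-\kappa f,x\rangle=0. \tag{12}
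$$

Define

$$
w_{ij}=\frac1\kappa\times
\begin{cases}
p(c_{ij}-c_{ji})+(q-p)(a_i-a_j),&p\le q,\\[2pt]
q(c_{ij}-c_{ji})-(p-q)(b_i-b_j),&p>q.
\end{cases}
$$

This array is antisymmetric, its entries lie in $[-\frac12,\frac12]$, and its row means are $r=m/\kappa$. By (12), $\langle r-f,\eta\rangle=0$. Theorem 1 now gives $\|m-\kappa f\|\le\|m\|$, strictly unless $\eta$ is constant.

By Assumption 2, $\eta$ is constant only if $\dot\beta=0$, and in that case equality holds. The population loss is strictly convex, so (12) shows that $\dot\beta=0$ exactly when $\langle m,x\rangle=0$. ∎

### Proof of Theorem 4

Keep the notation of the preceding proof. Equation (12) says that $\Pi(\kappa f)=\Pi m$. By the logit case of Theorem 1,

$$
\|m\|^2-\|m-\kappa f\|^2\ge\tfrac12\|\kappa f\|^2\ge\tfrac12\|\Pi m\|^2.
$$

Division by $pq$ gives the first claim.

For standardization in case (i), (11) and Assumption 2 give $\|\Pi f^\circ-\Pi m\|\to0$. The same argument applied to $r$ and $f^\circ$ then holds up to $o(1)$. ∎

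### Proof of Corollary 2

By the strong law for V-statistics, the population losses converge almost surely, pointwise, to a strictly convex limit. That limit has a minimizer, so by convexity the minimizers converge as well. Thus Assumptions 2 and 3 hold almost surely. Each $\sigma^2$ converges almost surely to a constant, being an average of bounded kernels that depend continuously on the minimizer.

Conditionally on the units, Proposition 1 gives a Gaussian limit for $N^{1/2}(\hat\theta-\theta)$ that does not depend on the realized population. The quantity $\theta$ is a V-statistic with a bounded kernel, so $N^{1/2}(\theta-\theta_\infty)$ is asymptotically Gaussian with some variance $\omega^2$. Conditioning in the characteristic function shows that the two variances add.

The variance comparisons in the proofs of Theorems 1–4 use only averages over independent indices. They apply unchanged when these averages are expectations under the limiting distribution. ∎

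### Proof of Proposition 2

Abbreviate $\varphi=\phi_\gamma(d)$ and $\lambda=\psi(\gamma)=\phi_\gamma'(0)$. For small $\varepsilon>0$ put $\delta=\varepsilon^{2/3}$. Let $x=d$ with probability $\varepsilon$, and $x=\pm\delta$ with probability $(1-\varepsilon)/2$ each. Centering $x$ changes nothing below. With $x'$ an independent copy of $x$, put

$$
\tau=\frac{2E\,\Psi(\gamma+x-x')-1}{1-\varepsilon}.
$$

As $\varepsilon\to0$, $\tau$ tends to $2\Psi(\gamma)-1\in(-1,1)$.

At $x=d$, set $y(1)=y(0)=\frac12+2u$. At $x=\pm\delta$, let $y(1)$ and $y(0)$ be Bernoulli with respective means

$$
\tfrac12(1+\tau)\pm2s\qquad\text{and}\qquad\tfrac12(1-\tau)\pm2s,
$$

where $s$ is chosen below. For the Mann–Whitney comparison, the first equation in (9) then holds at $(\gamma,\beta)=(\gamma,1)$. Up to a common additive constant, $E(m\mid x)$ equals $u$ at $d$ and $\pm s$ at $\pm\delta$. Consequently

$$
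\operatorname{cov}(m,x)=(1-\varepsilon)(s\delta+\varepsilon ud).
$$

The function $f(t)=E\,\phi_\gamma(t-x')$ satisfies $Ef(x)=0$, and

$$
f(d)=\varphi+o(1),\qquad f(\pm\delta)=O(\delta),\qquad f(\delta)-f(-\delta)=2\lambda\delta\{1+o(1)\}.
$$

Since $\delta^2=o(\varepsilon)$, we have $\operatorname{cov}(f,x)=\varepsilon\varphi d+o(\varepsilon)$. The second equation in (9) therefore has a solution $s$ with

$$
s\delta=\varepsilon d(\varphi-u)+o(\varepsilon).
$$

In particular $s=O(\varepsilon^{1/3})$, so the Bernoulli means are valid for small $\varepsilon$. By strict convexity, $(\gamma,1)$ is the population minimizer.

Finally, $E(mf)=\varepsilon u\varphi+\lambda s\delta+o(\varepsilon)$ and $E(f^2)=\varepsilon\varphi^2+o(\varepsilon)$. Under equal allocation,

$$
\tfrac14(\sigma^2_{unadj}-\sigma^2_{std})=2E(mf)-E(f^2)
=\varepsilon\{\varphi^2+2(u-\varphi)(\varphi-\lambda d)\}+o(\varepsilon).
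$$

By (4), this is negative for small $\varepsilon$. ∎
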